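\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sg}{Sg}
\DeclareMathOperator{\cg}{Cg}
\DeclareMathOperator{\con}{Con}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\maj}{maj}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}

\title{How many subisomorphisms can a finite algebra have?\\
Two gap theorems for finitely generated varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantifier-free definability in a finite algebra is governed by its
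subisomorphisms, the isomorphisms between its subalgebras. We ask how many
there can be in an algebra with at most $n$ elements from a fixed finitely
generated variety. The maximum turns out to be either at most
$2^{(\log n)^c}$ or at least $2^{n^\varepsilon}$ for large $n$. The same gap
holds for the number of automorphisms and for the size of an isomorphism
class of tuples. These last two quantities are quasi-polynomial exactly when
the variety is congruence modular, is $N$-permutable for some $N$, and has
certain ternary terms. The number of subisomorphisms is quasi-polynomial
exactly when there is also a cube term, and this is equivalent to the finite
members having generating sets of polylogarithmic size. The exponent $c$
cannot be bounded independently of the variety. For finite vocabularies all
these conditions are decidable, and the first three yield a quasi-polynomial
algorithm for quantifier-free definability over the variety.
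\end{abstract}

\section{Introduction}

A \emph{subisomorphism} of an algebra is an isomorphism between two of its
subalgebras. A relation on a finite algebra can be defined without
quantifiers precisely when all subisomorphisms preserve it \cite{CV}.
Starting from this fact, Campercholi, Tellechea and Ventura \cite{CTV}
proved that the resulting decision problem $\mathrm{QfDefAlg}$ is
coNP-complete and gave two algorithms for it. Their Merging Algorithm
descends along chains of subuniverses, and uses the subisomorphisms it meets
to assemble the classes of isomorphic tuples. In their experiments the
running time depends on how much symmetry the input has. Two of their test
families, Boolean algebras and products of copies of $\mathbb Z_2$ and
$\mathbb Z_4$, lie in varieties generated by one finite algebra. This
suggests the question studied here: \emph{how much symmetry can an
$n$-element algebra have, if it belongs to a fixed finitely generated
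variety $\V$?}

Several related counting problems have been solved. Barto and Mottet
\cite{BM} characterize the finite algebras that receive only polynomially
many homomorphisms from any $n$-element algebra. There the target is fixed,
whereas for us source and target both grow. Berman, Idziak, Markovi\'c,
McKenzie, Valeriote and Willard \cite{BIMMVW} show that $\A^m$ has
$2^{m^{O(1)}}$ subuniverses if and only if the finite algebra $\A$ has a
cube term. Gap theorems for the number of generators of $\A^m$ are proved in
\cite{KKS,Zhuk}. These results are measured against the exponent $m$, and so
they say little about a subalgebra of $\A^m$ with only $m^{O(1)}$ elements.
For groups and quasigroups, a proper subalgebra has at most half of the
elements. This gives logarithmic generating sets and $n^{O(\log n)}$
subisomorphisms, as in the isomorphism tests of Tarjan and Miller
\cite{Miller}. Barto and Mottet ask which varieties have logarithmic
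generating sets \cite[Question 9]{BM}.

An example shows what is at stake. Place $m$ four-element diamond lattices
one above the other, identifying the top of each with the bottom of the
next. The result is a distributive lattice with $3m+1$ elements, and it has
$2^m$ automorphisms, since each diamond can be flipped separately. In
contrast, a Boolean algebra with $n$ elements has only $n^{O(\log n)}$
subisomorphisms. Both varieties are generated by a two-element algebra with
a majority term, and neither the criterion of \cite{BM} nor that of
\cite{BIMMVW} tells them apart.

We show that a finitely generated variety always behaves roughly like one of
these two. Over the members of $\V$ with at most $n$ elements, let
$\aut(n)$, $\orb(n)$ and $\sub(n)$ be, respectively, the largest number of
automorphisms, of pairwise isomorphic tuples of any one length, and of
subisomorphisms. We call $t_1,\dots,t_r$ \emph{union terms} for $\V$ if $\V$
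satisfies
\begin{gather}
t_i(x,y,x)=t_i(x,x,y)\qquad(1\le i\le r),\label{u1}\\
\textstyle\bigwedge_i\, t_i(x,x,y)=t_i(x,x,x)\ \longrightarrow\ x=y.\label{u2}
\end{gather}
For instance, $y\vee z$ is a union term for lattices, and a Maltsev term
$\mu$ gives the union term $\mu(y,x,z)$. We say that $\V$ is
\emph{expansive} if it is congruence modular, is congruence $N$-permutable
for some $N$, and has union terms. Logarithms are in base $2$, and
$L(\B):=2+\log|B|$.

\begin{thm}\label{thm:aut}
Let $\V$ be a finitely generated variety.
\begin{enumerate}
\item If $\V$ is expansive, there is $c$ such that for all finite
$\B,\C\in\V$ there are at most $|B|^{L(\C)^c}$ homomorphisms $\C\to\B$, and
$\con\B$ has height at most $L(\B)^c$. In particular, $\aut(n)$ and
$\orb(n)$ are at most $2^{(\log n)^{O(1)}}$.
\item Otherwise there is $\varepsilon>0$ such that, for all large $n$, some
member of $\V$ with at most $n$ elements has at least $2^{n^\varepsilon}$
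automorphisms and a congruence lattice of height at least $n^\varepsilon$.
In particular, $\orb(n)\ge\aut(n)\ge2^{n^\varepsilon}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:sub}
Let $\V$ be a finitely generated variety.
\begin{enumerate}
\item If $\V$ is expansive and has a cube term, there is $c$ such that every
chain of subuniverses of a finite $\B\in\V$ has at most $L(\B)^c$ members.
Hence $\B$ is generated by at most $L(\B)^c$ elements, and
$\sub(n)\le2^{(\log n)^{O(1)}}$.
\item Otherwise there is $\varepsilon>0$ such that, for all large $n$, some
member of $\V$ with at most $n$ elements needs at least $n^\varepsilon$
generators, and $\sub(n)\ge2^{n^\varepsilon}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:maltsev}
Let $\V$ be a finitely generated variety. The greatest length of a chain of
subuniverses in a member with at most $n$ elements is $O(\log n)$ if $\V$
has a Maltsev term, and is $\Omega((\log n)^2)$ otherwise.
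\end{thm}

For finitely generated varieties, Theorem \ref{thm:sub} answers the question
of Barto and Mottet with ``polylogarithmic'' in place of ``logarithmic'',
and Theorem \ref{thm:maltsev} gives a sufficient condition for the
logarithmic bound. We do not settle their question in its original form.

Section \ref{sec:prelim} collects the results we quote. The lower bounds are
proved in Section \ref{sec:lower}. Section \ref{sec:upper} contains the main
argument and finishes Theorem \ref{thm:aut}, and Section \ref{sec:sub}
finishes the other two theorems. Section \ref{sec:ex} gives examples that
show the limits of the results, Section \ref{sec:alg} draws the algorithmic
consequences, and Section \ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

For basic universal algebra see \cite{BS}. Unless stated otherwise, $\V$ is
generated by an algebra with $k$ elements, over an arbitrary vocabulary. Its
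finitely generated free algebras $\F(x,y,\dots)$ are finite, so up to
isomorphism $\V$ has finitely many members of each finite size. We put
$[m]=\{1,\dots,m\}$ and write $\hat u$ for a constant tuple with value $u$.
The \emph{index} of a congruence is its number of classes, and
$\alpha\prec\beta$ means that $\beta$ covers $\alpha$. The greatest number
of steps in a chain of congruences of $\B$ is $\hgt(\B)$, and in a chain of
nonempty subuniverses it is $\len(\B)$. A set is \emph{independent} if none
of its elements is generated by the others. An algebra
$\B\le\prod_{i\in I}\bS_i$ is \emph{irredundant} if for each $i$ it has two
elements that differ at $i$ and nowhere else.

As in \cite{CTV}, tuples $\bar a,\bar b$ from $\B$ are \emph{isomorphic},
written $\bar a\approx\bar b$, if they satisfy the same equations. The
$\approx$-class of $\bar a$ is in bijection with the embeddings of
$\sg(\bar a)$ into $\B$. Thus $\aut(n)\le\orb(n)\le\sub(n)$.

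For $e\ge2$, the variety has an \emph{$e$-cube term} if, in $\F(x,y)^e$, the
tuple $\hat y$ is generated by $\{x,y\}^e\setminus\{\hat y\}$. Having a
$2$-cube term is the same as having a Maltsev term. We use the following
known facts.

\begin{enumerate}
\item[(F1)] \cite{Day} In $\F(a,b,c,d)$ let $\beta=\cg\{(a,b),(c,d)\}$,
$\gamma=\cg\{(a,c),(b,d)\}$ and $\alpha=(\beta\wedge\gamma)\vee\cg(c,d)$.
Then $\V$ is congruence modular if and only if $(a,b)\in\alpha$.

\item[(F2)] \cite{HaM} $\V$ is $N$-permutable for no $N$ if and only if some
member has a compatible partial order with two elements $u<v$. (The
Hagemann--Mitschke terms exist exactly when the compatible preorder on
$\F(x,y)$ generated by $(x,y)$ contains $(y,x)$.) We may assume that $u,v$
generate this member.

\item[(F3)] \cite[Chapters 4 and 5]{FM} Let $\V$ be congruence modular.
There is a term $d$ with $\V\models d(x,x,y)=y$ and the following property.
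If $[\beta,\beta]\le\alpha\le\beta$ in $\con\B$ and $o\in B$, then the
$\alpha$-classes within $o/\beta$ form an abelian group with zero
$o/\alpha$, in which $d(x,y,z)=x-y+z$. Moreover, $[\eta,\beta]\le\alpha$
implies the \emph{term condition}: if $z\mathrel\eta z'$,
$\bar x\mathrel\beta\bar y$ and $t(z,\bar x)\mathrel\alpha t(z,\bar y)$,
then $t(z',\bar x)\mathrel\alpha t(z',\bar y)$.

\item[(F4)] \cite[Theorems 10.1 and 10.16]{FM} Let $\V$ be congruence
modular, let $\B\in\V$ be finite, and let $\alpha\prec\beta$ in $\con\B$.
Then each $\beta$-class contains at most $k$ classes of $\alpha$, and
$[\eta,\beta]\le\alpha$ for some congruence $\eta$ of index at most $k$. (To
obtain $\eta$, take $\gamma\ge\alpha$ maximal with $\gamma\not\ge\beta$, and
pull back the centralizer of the monolith of $\B/\gamma$.)

\item[(F5)] \cite[2.8, 4.17, 4.20, 5.7, 8.5 and 9.14]{HM} Let $\V$ be
congruence modular and $N$-permutable, let $\bS\in\V$ be finite, and let
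$\alpha\prec\beta$ in $\con\bS$. There is a set $M\subseteq S$ (an
$\langle\alpha,\beta\rangle$-minimal set) on which some polynomial of $\bS$
restricts to a Maltsev operation. For each $(a,b)\in\beta\setminus\alpha$
there is a unary polynomial $g$ with $g(S)\subseteq M$ and $g(a)\ne g(b)$.
If $[\beta,\beta]\not\le\alpha$, then $|M|=2$ and every operation on $M$ is
the restriction of a polynomial.

\item[(F6)] \cite{BIMMVW} If $\V$ has an $e$-cube term, then it is
congruence modular, and $\len(\bS^m)=O(m^{e-1})$ for each finite $\bS\in\V$.
Indeed, by \cite[Section 3]{BIMMVW}, comparable subuniverses of $\bS^m$ are
equal if they have the same projections onto fewer than $e$ coordinates and
the same forks. A \emph{fork} is a triple $(i,x(i),y(i))$, where $x,y$ are
members that agree before coordinate $i$.
\end{enumerate}

\section{Varieties with many symmetries}\label{sec:lower}

The first lemma turns irredundant coordinates into automorphisms, much as in
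the stack of diamonds.

\begin{lemma}\label{lem:swap}
If $\B\le\prod_{i\in[m]}\bS_i$ is irredundant and $m\ge1$, then some
$\C\le\B^2$ has at least $2^m$ automorphisms and satisfies $\hgt(\C)\ge m$.
\end{lemma}

\begin{proof}
Let $p_i,q_i\in B$ differ only at $i$, and let $\C$ be generated by all the
pairs $(p_i,q_i)$ and $(q_i,p_i)$. View $\C$ inside $\prod_i\bS_i^2$.
Exchanging the two entries at coordinate $j$ is an automorphism of this
product. It exchanges $(p_j,q_j)$ with $(q_j,p_j)$ and fixes the other
generators. These exchanges therefore generate a group of $2^m$
automorphisms of $\C$. The representation of $\C$ is again irredundant, so
the kernels of its projections onto the initial segments of $[m]$ are
distinct.
\end{proof}

\begin{lemma}\label{lem:thin}
Suppose that $\V$ is $N$-permutable for no $N$, or has no union terms. Then
there are a finite $\bS\in\V$ and $r\ge1$ such that, for every $m$, some
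irredundant $\B\le\bS^m$ has at most $|S|^{r+1}m^r$ elements and needs at
least $(m-1)/r$ generators.
\end{lemma}

\begin{proof}
It suffices to find an irredundant $\B$ in which every element $b$ has
$b(i)\ne b(i+1)$ for at most $r$ values of $i$. The bound on the size is
then immediate. By irredundance, coordinates $i$ and $i+1$ must differ on
some generator, which gives the other bound.

In the first case take $\bS$ and $u<v$ from (F2), and let $B$ consist of the
nondecreasing tuples. The tuples $(u,\dots,u,v,\dots,v)$ witness
irredundance, and $r=|S|$ works.

In the second case let $T$ be the set of all ternary terms satisfying
\eqref{u1}; it is finite up to equivalence in $\V$. Since \eqref{u2} fails
for $T$, there is $\bS\in\V$, generated by elements $u\ne a$, in which
$t(u,u,a)=t(u,u,u)$ for all $t\in T$. Let $p_i\in S^m$ have the value $a$ at
$i$ and $u$ elsewhere, and let $\B$ be generated by
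$\hat u,p_1,\dots,p_m$. Clearly $\B$ is irredundant. Consider an element
$b=s(\hat u,p_1,\dots,p_m)$. Let $s_i(x,y)$ arise from $s(x_0,\dots,x_m)$ by
putting $y$ for $x_i$ and $x$ for the other variables, so that
$b(i)=s_i(u,a)$. Suppose $s_i=s_j$ in $\F(x,y)$ with $i\ne j$. Putting $y$
for $x_i$, $z$ for $x_j$ and $x$ for the rest gives a term in $T$, and hence
$b(i)=s(u,\dots,u)$. So $b$ is constant outside at most $|F(x,y)|$
coordinates, and $r=2|F(x,y)|$ works.
\end{proof}

Next we use a failure of modularity. Such failures serve as gadgets, for a
different purpose, in \cite{BCV}.

\begin{lemma}\label{lem:nonmod}
If $\V$ is not congruence modular and $\F=\F(a,b,c,d)$, then for every
$h\ge1$ some member of $\V$ with at most $|F|^{2h}$ elements has an
irredundant representation with $2^h$ coordinates.
\end{lemma}

\begin{proof}
Take $\alpha\le\beta$ and $\gamma$ as in (F1), so that $(a,b)\notin\alpha$.
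Let $\B\le\F^{[h]\times\{0,1\}}$ consist of the tuples whose entries all lie
in one $\gamma$-class. For $w\in\{0,1\}^h$ define $p_w,q_w\in B$ by
\[
\bigl(p_w(i,j),q_w(i,j)\bigr)=
\begin{cases}(a,b)&\text{if }j=w_i,\\(c,d)&\text{otherwise.}\end{cases}
\]
Let $\alpha_{ij}\in\con\B$ relate two tuples if they are $\beta$-related at
every coordinate and $\alpha$-related at $(i,j)$. Put
$\psi_w=\bigvee_i\alpha_{iw_i}$. If $v\ne w$, say $v_i\ne w_i$, then
$(p_v,q_v)\in\alpha_{iw_i}\le\psi_w$.

We claim that $(p_w,q_w)\notin\psi_w$. Let $Y$ be the set of $x\in B$ with
$x(l,w_l)\mathrel\alpha a$ for all $l$. Suppose that $x\in Y$ and
$(x,y)\in\alpha_{iw_i}$. Then $y(i,w_i)\mathrel\alpha a$. The entries
$y(l,w_l)$ all lie in $a/\beta$ and in one $\gamma$-class, so they are
related by $\beta\wedge\gamma\le\alpha$. Hence $y\in Y$. Thus $Y$ is a union
of $\psi_w$-classes, and it contains $p_w$ but not $q_w$. This proves the
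claim, and so the image of $\B$ in $\prod_w\B/\psi_w$ is irredundant.
\end{proof}

The last construction is essentially that of \cite{BIMMVW}.

\begin{lemma}\label{lem:nocube}
If $\V$ has no $e$-cube term, then for every $s\ge2$ the algebra
$\F(x,y)^{[e]\times[s]}$ has an independent subset of size $s^e$.
\end{lemma}

\begin{proof}
For $w\in[s]^e$ let $g_w(i,j)$ be $y$ if $j=w_i$, and $x$ otherwise. The
projection onto the coordinates $(i,w_i)$ sends $g_w$ to $\hat y$ and sends
every other $g_v$ into $\{x,y\}^e\setminus\{\hat y\}$.
\end{proof}

\begin{proposition}\label{prop:lower}
The lower bounds in Theorems \ref{thm:aut}, \ref{thm:sub} and
\ref{thm:maltsev} hold.
\end{proposition}

\begin{proof}
If $\V$ is not expansive, Lemma \ref{lem:thin} or Lemma \ref{lem:nonmod}
gives, for every $m$, an irredundant algebra with at least $m$ coordinates
and $m^{O(1)}$ elements. Lemma \ref{lem:swap} now yields Theorem
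\ref{thm:aut}(2).

If $\V$ has a cube term but is not expansive, then Lemma \ref{lem:thin}
applies, by (F6). If $\V$ has no cube term, Lemma \ref{lem:nocube} with
$s=2$ gives, for every $e$, an algebra with $2^{O(e)}$ elements and at least
$2^{2^e}-1$ subuniverses. Only $2^{O(eg)}$ of these are $g$-generated, so
one of them needs $\Omega(2^e/e)$ generators. In both cases we obtain
algebras of size at most $n$ that need $n^{\Omega(1)}$ generators. A
smallest generating set is independent, so its nonempty subsets generate
distinct subuniverses, each of which is the domain of a subisomorphism. This
proves Theorem \ref{thm:sub}(2).

If $\V$ has no Maltsev term, Lemma \ref{lem:nocube} with $e=2$ gives a chain
of $s^2$ subuniverses in an algebra with $2^{O(s)}$ elements.
\end{proof}

\section{Expansive varieties have few symmetries}\label{sec:upper}

In this section $\V$ is expansive. A quantity attached to $\B$ is
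\emph{small} if it is at most $L(\B)^c$, where $c$ depends only on $\V$ and
on the data declared fixed.

\subsection{Outline of the argument}

The goal is a small subset $H$ of $B$ that meets every class of every
congruence of bounded index. The obstruction to such a set is a large square
matrix, with rows from a quotient of $\B$, whose entries lie in a given
subuniverse exactly off the diagonal. If the off-diagonal entries are all
equal, union terms generate exponentially many elements from the rows.
Ramsey's theorem would make those entries equal, but only at an exponential
cost in the size of the matrix. We instead equalize them one congruence at a
time, losing a small factor at each step. Commutator theory then transfers
the result from quotients of bounded size to $\B$ itself. This last step is
needed because $\V$ may have arbitrarily large subdirectly irreducible
members.

\subsection{Systems of tuples}

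\begin{lemma}\label{lem:union}
Let $\bS\in\V$, let $I$ be finite, and let $u\ne a$ in $S$. Suppose that
$\B\le\bS^I$ contains $\hat u$ and, for each $i$, the tuple with $a$ at $i$
and $u$ elsewhere. Then $|B|\ge2^{|I|}$.
\end{lemma}

\begin{proof}
We find $u_j\ne a_j$ such that, whenever $X\subseteq I$ and $|X|\le2^j$, the
tuple $\chi^j_X$ with $a_j$ on $X$ and $u_j$ elsewhere lies in $B$. Start
with $(u_0,a_0)=(u,a)$. By \eqref{u2} there is a union term $t$ for which
$u_{j+1}:=t(u_j,u_j,u_j)$ and $a_{j+1}:=t(u_j,u_j,a_j)$ differ. For disjoint
$X,Y$, identity \eqref{u1} gives
$t(\chi^j_\emptyset,\chi^j_X,\chi^j_Y)=\chi^{j+1}_{X\cup Y}$. This completes
the induction, and we take $j$ with $2^j\ge|I|$.
\end{proof}

Let $U$ be a subuniverse of $\bS$; here and in Lemma \ref{lem:H} we allow
$U=\emptyset$. A \emph{$U$-system} in $\B\le\bS^I$ is a family
$(p_i)_{i\in I}$ of elements of $B$ such that
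\[
p_i(j)\in U\iff i\ne j.
\]

\begin{proposition}\label{prop:system}
Fix a finite $\bS\in\V$ and a subuniverse $U$. If a finite $\B\le\bS^I$
contains a $U$-system, then $|I|$ is small.
\end{proposition}

\begin{proof}
We use induction on $|U|$. If $U=\emptyset$, then $|I|\le1$. Otherwise put
$L=L(\B)$. To \emph{shrink} means to replace $I$ by a subset $I'$ with
$|I|\le L^{O(1)}(|I'|+1)$, and to replace $\B$ and the system by their
restrictions to $I'$. This does not increase $|B|$. We shrink a bounded
number of times, so it suffices to bound the final index set. In particular,
we may always assume that at least two indices remain.

\medskip\noindent\textbf{Step 1.} \emph{After shrinking, $\hat u\in B$ for
all $u\in U$.}

For $K\subseteq I$ and $j\in I$ put
$W_j(K)=\sg\{p_i(j):i\in K\setminus\{j\}\}\subseteq U$. For each subuniverse
$W\subsetneq U$, the restriction to $\{j:W_j(I)=W\}$ is a $W$-system. By the
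inductive hypothesis, $W_j(I)=U$ for all but a small number of $j$.

Choose an inclusion-minimal $K$ such that $W_j(K)=W_j(I)$ for all $j$. We
show that $|K|$ is small. For each $i\in K$ there is $j(i)\in I$ with
\[
W^i:=W_{j(i)}(K\setminus\{i\})\subsetneq W_{j(i)}(K).
\]
Necessarily $j(i)\ne i$ and $p_i(j(i))\notin W^i$. The graph on $K$ with the
edges $\{i,j(i)\}$, for $j(i)\in K$, has at most one cycle in each
component, so it is $3$-colourable. Hence $K$ splits into boundedly many
sets $K'$ such that, for $i\in K'$, the subuniverse $W^i=W$ is constant and
$j(i)\notin K'$. For $i,l\in K'$ we then have $p_l(j(i))\in W$ exactly when
$l\ne i$. So the homomorphism $x\mapsto(x(j(i)))_{i\in K'}$ takes
$(p_l)_{l\in K'}$ to a $W$-system, and $|K'|$ is small by induction.

Discard $K$ and all $j$ with $W_j(I)\ne U$. For each remaining $j$, choose
at most $|U|$ pairs $(i,p_i(j))$, with $i\in K$, whose second entries
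generate $U$. The number of possible choices is small, so we shrink to a set
of indices that share one choice. The chosen $p_i$ become constant tuples
whose values generate $U$, as required. This property survives any further
shrinking.

\medskip\noindent\textbf{Step 2.} For $\beta\in\con\mathbf U$, call a system
\emph{$\beta$-flat} if all $p_i(j)$ with $i\ne j$ lie in one $\beta$-class.
\emph{If $\alpha\prec\beta$ and there is a $\beta$-flat $U$-system, then
after shrinking there is an $\alpha$-flat one.}

Let $T$ be the $\beta$-class in question. For disjoint $K,J\subseteq I$, let
$P(K,J)$ be the matrix $(p_i(j)/\alpha)_{i\in K,\,j\in J}$. We write $K+i$
for $K\cup\{i\}$.

\smallskip\noindent\emph{Case $[\beta,\beta]\not\le\alpha$.}
Let $M$ be the two-element set that (F5) gives for $\mathbf U$. By Step 1,
$B|_J\cap U^J$ is closed under the polynomials of $\mathbf U$. So
$B|_J\cap M^J$ is a Boolean algebra of subsets of $J$, with at most $L$
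atoms. It contains $g(p_i|_J)$ for every $i\in K$ and every polynomial
$g:U\to M$. By (F5), indices in the same atom give equal columns of
$P(K,J)$. Thus $P(K,J)$ has at most $L$ distinct columns.

Consider the disjoint pairs $(K,J)$ with $|K|<|J|$ for which the columns of
$P(K,J)$ are pairwise distinct; for example, $K=\emptyset$ and $|J|=1$.
Choose one with $|J|$ maximal. Then $|K|<|J|\le L$. By maximality, each
$j\notin K\cup J$ has the same column over $K$ as some $\pi(j)\in J$. For
distinct $i,j\notin K\cup J$ we have $p_i(j)\mathrel\alpha p_i(\pi(j))$,
since otherwise $(K+i,J+j)$ would be a larger such pair. Shrink to a set of
indices $i\notin K\cup J$ on which $\pi(i)=j_0$ and $p_i(j_0)$ are both
constant. The system is now $\alpha$-flat.

\smallskip\noindent\emph{Case $[\beta,\beta]\le\alpha$.}
Fix $o\in T$, and let $G=T/\alpha$ be the abelian group of (F3). Let
$R(K,J)\le G^J$ be the subgroup generated by the rows of $P(K,J)$. Let
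$Z_K\subseteq B$ be the closure of $\{\hat o\}\cup\{p_i:i\in K\}$ under $d$.
The members of $Z_K$ take values in $T$ outside $K$, and their restrictions
to $J$, taken modulo $\alpha$, form exactly $R(K,J)$. In particular
$|R(K,J)|\le|B|$.

Consider the disjoint pairs $(K,J)$ with $|K|,|J|\le\log|R(K,J)|$; for
example, $(\emptyset,\emptyset)$. Choose one with $|R(K,J)|$ maximal. Then
$|K|,|J|\le L$. Let $i,j\notin K\cup J$ be distinct. The group $R(K,J)$ is a
subgroup of $R(K+i,J)$, which is a projection of $R(K+i,J+j)$. If the last
group were larger than the first, it would be at least twice as large,
contradicting our choice. Hence $R(K+i,J)=R(K,J)$, and the projection is
injective.

The equality lets us choose, for each $i\notin K\cup J$, an element
$z_i\in Z_K$ that agrees with $p_i$ on $J$ modulo $\alpha$. Injectivity then
gives $z_i(j)\mathrel\alpha p_i(j)$ for all $j\notin K\cup J\cup\{i\}$. Put
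\[
c_i=z_i(i)\in T,\qquad p_i'=d(\hat c_i,z_i,p_i)\in B.
\]
Then $p_i'(i)=d(c_i,c_i,p_i(i))=p_i(i)\notin U$, while
$p_i'(j)\in c_i/\alpha$ for $j\notin K\cup J\cup\{i\}$. Shrink to a set of
indices outside $K\cup J$ on which $c_i$ is constant. The $p_i'$ form an
$\alpha$-flat $U$-system.

\medskip\noindent\textbf{Step 3.} Every $U$-system is flat for the largest
congruence of $\mathbf U$. Applying Step 2 down a maximal chain of
$\con\mathbf U$, we reach a system whose off-diagonal entries all equal some
$u\in U$. Shrink once more, so that its diagonal entries all equal some
$a\notin U$. Lemma \ref{lem:union} shows that at most $L$ indices remain.
\end{proof}

\subsection{Quotients of bounded size}

\begin{lemma}\label{lem:H}
Fix $r$. Every finite $\B\in\V$ has a subset $H$ of small size that meets
every class of every congruence of index at most $r$.
\end{lemma}

\begin{proof}
Fix a finite list of representatives of the members of $\V$ of size at most
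$r$. Take an inclusion-minimal $X\subseteq B$ such that $f(X)$ generates
$\bS$ for every homomorphism $f$ of $\B$ onto an algebra $\bS$ on the list.
For each $x\in X$ there is such a map $f_x:\B\to\bS_x$ with
$f_x(x)\notin U_x:=\sg f_x(X\setminus\{x\})$. Let $X'$ consist of the $x$
for which $(\bS_x,U_x)$ is a given pair $(\bS,U)$. The map
$(f_x)_{x\in X'}:\B\to\bS^{X'}$ sends $X'$ to a $U$-system. There are
boundedly many pairs, so $|X|$ is small by Proposition \ref{prop:system}.

Let $H$ be the union of the subuniverses generated by at most $r$ elements
of $X$. Each of these has bounded size, so $|H|$ is small. A quotient of
size at most $r$ is generated by the images of at most $r$ elements of $X$,
so $H$ maps onto it.
\end{proof}

\begin{lemma}\label{lem:width}
If a finite $\B\in\V$ is an irredundant subdirect product of $m$ algebras of
size at most $k$, then $m$ is small.
\end{lemma}

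\begin{proof}
Take $H$ from Lemma \ref{lem:H} with $r=k$, and take the factors $\bS_i$
from a fixed finite list. For each $i$, choose $p_i,q_i\in B$ that differ
only at $i$, and a map $h_i:S_i\to H$ with $h_i(s)(i)=s$ for all $s$. The
data $(\bS_i,h_i,p_i(i),q_i(i))$ take a small number of values. So it
suffices to bound the set $I$ of coordinates with a given value
$(\bS,h,a,b)$.

The projection $\B|_I$ contains all constant tuples, and hence is closed
under the polynomials of $\bS$. Apply (F5) to $\beta=\cg(a,b)$ and a lower
cover of $\beta$. We get a set $M$, a polynomial $\mu$ that is Maltsev on
$M$, and a polynomial $g:S\to M$ with $g(a)\ne g(b)$. The tuple
$\mu\bigl(g(p_i|_I),g(q_i|_I),\widehat{g(b)}\bigr)$ has the value $g(a)$ at
$i$ and $g(b)$ elsewhere. By Lemma \ref{lem:union}, $|I|\le\log|B|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aut}}

For a finite $\B\in\V$, let $\nu$ be the intersection of all congruences of
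index at most $k$.

\begin{lemma}\label{lem:radical}
Suppose that some probability distribution on $B/\nu$ gives mass at least
$\delta>0$ to every class of every congruence of index at most $k$. Then
\[
\hgt(\B)\le\hgt(\B/\nu)+\delta^{-1}\log|B|,\qquad
\len(\B)\le\len(\B/\nu)+\delta^{-1}\log|B|.
\]
\end{lemma}

\begin{proof}
Take a chain $\nu=\theta_0\succ\dots\succ\theta_h=0$. By (F4), choose
$\eta_t$ of index at most $k$ with $[\eta_t,\theta_{t-1}]\le\theta_t$. Since
$\theta_{t-1}\le\nu\le\eta_t$, we also have
$[\theta_{t-1},\theta_{t-1}]\le\theta_t$. For a subuniverse $C$ and
$z\in C$, let $b_t(C,z)$ count the $\theta_t$-classes that meet
$C\cap z/\theta_{t-1}$. These classes form a subgroup of the group in (F3)
with zero $z/\theta_t$. Thus $b_t(C,z)$ divides $b_t(C',z)$ whenever
$C\subseteq C'$.

Let $z,z'\in C$ be $\eta_t$-related. The map $x\mapsto d(x,z,z')$ sends
$C\cap z/\theta_{t-1}$ into $C\cap z'/\theta_{t-1}$. If $x$ and $y$ have
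$\theta_t$-related images, the term condition gives
$d(x,z,z)\mathrel{\theta_t}d(y,z,z)$, and so $x\mathrel{\theta_t}y$. By
symmetry, $b_t(C,z)=b_t(C,z')$. We may therefore write $b_t(C,Z)$ for an
$\eta_t$-class $Z$, with the value $1$ if $C\cap Z=\emptyset$. As
$\nu\le\eta_t$ for all $t$, counting down the chain gives
\begin{equation}\label{eq:prod}
|C\cap z/\nu|=\prod_{t=1}^h b_t(C,z/\eta_t)\qquad(z\in C).
\end{equation}

Put $\Lambda(C)=\sum_t\sum_{Z\in B/\eta_t}\log b_t(C,Z)$. Take logarithms in
\eqref{eq:prod} with $C=B$, and average over $z/\nu$. This gives
$\delta\Lambda(B)\le\log|B|$. Each $t$ contributes at least $1$ to
$\Lambda(B)$, so $h\le\Lambda(B)$. By modularity
$\hgt(\B)=\hgt(\B/\nu)+h$, and the first inequality follows.

The function $\Lambda$ is nonnegative and monotone. If $C\subsetneq C'$ have
the same image in $\B/\nu$, then \eqref{eq:prod} shows that some $b_t$
increases, and so at least doubles. Thus every step in a chain of
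subuniverses either enlarges the image in $\B/\nu$ or raises $\Lambda$ by at
least $1$. This gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:hom}
Let $\B,\C\in\V$ be finite, and let $H\subseteq C$ meet every class of every
congruence of $\C$ of index at most $k^2$. Then distinct homomorphisms
$f,g:\C\to\B$ differ on $H$.
\end{lemma}

\begin{proof}
Choose $\alpha\prec\beta$ in $\con\B$ such that $f$ and $g$ agree modulo
$\beta$ but not modulo $\alpha$. Passing to $\B/\alpha$, we may assume that
$\alpha=0$. Let $\mathbf E\le\B^2$ have universe $\beta$, so that $(f,g)$ is
a homomorphism $\C\to\mathbf E$. It suffices to find
$\Delta\in\con\mathbf E$, of index at most $k^2$, such that the diagonal is
a union of $\Delta$-classes. For then the nonempty set
$\{x:f(x)\ne g(x)\}$ is a union of classes of the preimage of $\Delta$, and
so it meets $H$.

Take $\eta$ of index at most $k$ with $[\eta,\beta]=0$. If
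$\beta\not\le\eta$, then $\beta\wedge\eta=0$, and the kernel of
$\mathbf E\to(\B/\eta)^2$ works. Otherwise $[\beta,\beta]=0$. Let $\Delta$
be generated by the pairs $((x,x),(z,z))$ with $x\mathrel\eta z$. By the
term condition, a unary polynomial of $\mathbf E$ sends one member of such a
pair to the diagonal if and only if it sends the other one there. So the
diagonal is a union of $\Delta$-classes. Fix a representative of each
$\eta$-class. If $(x,y)\in E$ and $z$ represents $x/\eta$, then
\[
(x,y)=d\bigl((x,y),(x,x),(x,x)\bigr)\mathrel\Delta
d\bigl((x,y),(x,x),(z,z)\bigr)=\bigl(z,d(y,x,z)\bigr).
\]
There are at most $k$ choices for $z$. The second entry lies in $z/\beta$,
which has at most $k$ elements by (F4). So $\Delta$ has index at most $k^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aut}]
By Proposition \ref{prop:lower}, only (1) remains. Lemmas \ref{lem:H} and
\ref{lem:hom} give the bound on homomorphisms, and with it the bounds on
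$\orb$ and $\aut$.

Write $\nu=\eta_1\wedge\dots\wedge\eta_m$, where each $\eta_i$ has index at
most $k$ and $m$ is minimal. This represents $\B/\nu$ irredundantly, so $m$
is small by Lemma \ref{lem:width}. By modularity, the interval between
$\bigwedge_{j\le i}\eta_j$ and $\bigwedge_{j<i}\eta_j$ embeds in
$\con(\B/\eta_i)$. Hence $\hgt(\B/\nu)\le km$. Finally, apply Lemma
\ref{lem:radical} to the image of the uniform distribution on the set $H$ of
Lemma \ref{lem:H}, with $\delta=1/|H|$.
\end{proof}

\section{Counting subisomorphisms}\label{sec:sub}

We keep $\nu$ and the irredundant subdirect representation
$\B/\nu\le\prod_{i\in[m]}\bS_i$, with $|S_i|\le k$, from the last proof.
Each $\bS_i$ is an image of the free algebra $\F$ on $k$ generators, so
taking preimages gives $\len(\B/\nu)\le\len(\F^m)$. If $\V$ has an $e$-cube
term, then (F6) yields
\begin{equation}\label{eq:top}
\len(\B/\nu)=O(m^{e-1}).
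\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Again only (1) remains. By Lemma \ref{lem:width} and \eqref{eq:top},
$\len(\B/\nu)$ is small. By Lemmas \ref{lem:H} and \ref{lem:radical}, so is
$\len(\B)$. Every subalgebra is generated by a tuple of length $\len(\B)+1$,
and a subisomorphism is determined by such a tuple and its image. So there
are at most $|B|^{2\len(\B)+2}$ subisomorphisms.
\end{proof}

Lagrange's theorem is not available in general Maltsev varieties. A random
choice of coordinates takes its place.

\begin{proof}[Proof of Theorem \ref{thm:maltsev}]
The lower bound is in Proposition \ref{prop:lower}. Let $\mu$ be a Maltsev
term, so that $\V$ is expansive and has a $2$-cube term. Choose
$x\in B/\nu$ at random, one coordinate at a time, taking $x(i)$ uniformly
among the values consistent with $x(1),\dots,x(i-1)$. Let $\rho_i$ be the
kernel of the projection onto the first $i$ coordinates.

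Let $Z$ be a class of a congruence $\eta$ of index at most $k$. Since
congruences permute, $x/\rho_i$ meets $Z$ if and only if
$Z\subseteq x/(\rho_i\vee\eta)$. This holds for $i=0$. It can cease to hold
only at a step where $\rho_i\vee\eta\ne\rho_{i-1}\vee\eta$, and there are
fewer than $k$ such steps. At each of them, if $x/\rho_{i-1}$ meets $Z$,
then $x/\rho_i$ does so with conditional probability at least $1/k$. Hence
$\Pr(x\in Z)\ge\delta:=k^{-k}$.

Let $p_i,q_i$ differ only at $i$. If $x(i)=p_i(i)$, then $\mu(x,p_i,q_i)$
differs from $x$ exactly at $i$, so there were at least two options at step
$i$. Therefore $\log(1/\Pr(x))\ge|\{i:x(i)=p_i(i)\}|$. The expectation of
the left side is the entropy of $x$, which is at most $\log|B|$. The
expectation of the right side is at least $\delta m$. So
$m\le\delta^{-1}\log|B|$. Now \eqref{eq:top} with $e=2$ and Lemma
\ref{lem:radical} give $\len(\B)=O(\log|B|)$.
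\end{proof}

\section{Examples}\label{sec:ex}

None of the three conditions that define expansiveness follows from the
other two. Distributive lattices lack only $N$-permutability. Polin's
variety is $4$-permutable and has a semilattice term, but is not modular
\cite{DF}. Implication algebras are $3$-permutable and modular. They have no
union terms by Lemma \ref{lem:union}, because the top and the coatoms of a
finite Boolean algebra are closed under implication.

\subsection{The two thresholds and the exponent}

Consider ternary symbols $f_0,f_1$ and the identities
\begin{equation}\label{eq:ids}
\begin{gathered}
f_0(x,y,y)=f_1(x,y,y)=x,\qquad f_0(x,x,y)=f_0(y,x,y),\\
f_0\bigl(y,f_0(x,x,y),f_1(x,x,y)\bigr)=f_0(x,x,y).
\end{gathered}
\end{equation}
Any variety satisfying them is expansive. Indeed, $f_0(x,y,z)$ and
$f_0(z,x,y)$ are Hagemann--Mitschke terms for $3$-permutability, which
implies modularity. The terms $t_c(x,y,z)=f_c(f_c(x,x,y),x,z)$ satisfy
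$t_c(x,y,x)=t_c(x,x,y)=f_c(x,x,y)$, and the last identity in \eqref{eq:ids}
gives \eqref{u2}.

On $G=\{0,1,2\}$, let $f_c(x,y,z)$ be $x$ if $y=z$, and $c$ otherwise. These
operations satisfy \eqref{eq:ids}. They preserve $G^e\setminus\{\hat2\}$ for
every $e$, so there is no cube term. Hence in the variety generated by
$(G;f_0,f_1)$ the function $\orb$ is quasi-polynomial and $\sub$ is not.

\begin{proposition}\label{prop:exp}
For every $e\ge1$ there is a finitely generated expansive variety, with a
majority term and hence a cube term, in which
$\log\aut(n)=\Omega((\log n)^e)$.
\end{proposition}

\begin{proof}
Let $\mathbf G=(G;f_0,f_1,\maj)$, where $\maj$ returns the repeated argument
if there is one, and $0$ otherwise. Put $S=G^e\cup\{\omega\}$, and let
$\pi:S\to G^e$ fix $G^e$ and send $\omega$ to $\hat2$. On $S$, let
$f_c(x,y,y)=x$, and let $\maj$ return the repeated argument if there is one.
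In all other cases apply $\pi$ to the arguments and compute in
$\mathbf G^e$, except that $f_1$ returns $\omega$ in place of $\hat2$. Then
$\pi:\bS\to\mathbf G^e$ is a homomorphism.

We check \eqref{eq:ids} in $\bS$. The identities $f_c(x,y,y)=x$ hold by
definition, and they imply the other two when $x=y$. Let $x\ne y$. Then
$f_0(x,x,y)\ne f_1(x,x,y)$: these elements differ in a coordinate if
$\pi x\ne\pi y$, and otherwise they are $\hat2$ and $\omega$. So both sides
of each remaining identity lie in $G^e$. They have the same image under
$\pi$, and therefore are equal.

Let $P$ be the set of $e\times s$ matrices over $G$ with at most one entry
$2$ in each row. It is a subuniverse, because all three operations preserve
$G^2\setminus\{(2,2)\}$. Map $P$ homomorphically into $(G^e)^{[s]^e}$ by
\[
g\longmapsto\bigl((g_{1w_1},\dots,g_{ew_e})\bigr)_{w\in[s]^e},
\]
and let $\B\le\bS^{[s]^e}$ be the preimage under $\pi$ of the image of $P$.
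Each tuple in that image takes the value $\hat2$ at most once, so
$|B|\le2\cdot3^{es}$. Each coordinate takes the value $\hat2$ on some tuple,
and there it can be changed to $\omega$, so $\B$ is irredundant. Lemma
\ref{lem:swap} gives an algebra with at most $4\cdot9^{es}$ elements and at
least $2^{s^e}$ automorphisms, for every $s$.
\end{proof}

\subsection{Finite generation is needed}

Let $\A_j$ be the disjoint union of $\mathbb Z_j$ and a set of
$r_j=\lfloor2^{\sqrt{\log j}}\rfloor$ further points. Its operations are the
ternary discriminator, the constant $0$, and the map that adds $1$ on
$\mathbb Z_j$ and fixes the other points. The $\A_j$ generate a
discriminator variety, and their nonprincipal ultraproducts have no finite
subalgebras. By \cite[IV.9]{BS}, a member of size at most $n$ is therefore a
product of at most $\log n$ nontrivial subalgebras of algebras $\A_j$ with
$j\le n$. Its automorphisms permute these simple factors. So for large $n$,
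\[
r_{\lfloor n/2\rfloor}!\le\aut(n)\le\lfloor\log n\rfloor!\,(r_n!)^{\log n}.
\]
Thus $\log\log\aut(n)=\Theta(\sqrt{\log n})$, which lies strictly inside the
gap of Theorem \ref{thm:aut}.

\section{Computing QfDefAlg in expansive varieties}\label{sec:alg}

In this section vocabularies are finite. The problem $\mathrm{QfDefAlg}$
takes a finite algebra $\B$, given by its tables, and a relation $R$, given
as a list of tuples. It asks whether $R$ is quantifier-free definable in
$\B$.

\begin{corollary}
Let $\V$ be finitely generated and expansive. On inputs with $\B\in\V$ and
$R$ of arbitrary arity, $\mathrm{QfDefAlg}$ can be solved in time
$2^{L(\B)^{O(1)}}$ times a polynomial in the size of the input.
\end{corollary}

\begin{proof}
The relation $R$ is definable if and only if it contains the $\approx$-class
of each of its members \cite{CV}. For $\bar a\in R$, compute the classes of
its successive prefixes. Each class is obtained from the preceding one by
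trying all one-element extensions of its members and testing $\approx$. The
test takes polynomial time, for example with the isomorphism type algorithm
of \cite{CTV}. Every class has at most $\orb(|B|)$ members, so Theorem
\ref{thm:aut} gives the bound.
\end{proof}

\begin{corollary}
Given a finite algebra of finite vocabulary, one can decide which
alternative of Theorem \ref{thm:aut}, and which of Theorem \ref{thm:sub},
holds for the variety it generates.
\end{corollary}

\begin{proof}
The finitely generated free algebras are computable. Modularity is tested by
(F1), and $N$-permutability by applying (F2) to the quotients of $\F(x,y)$.
For union terms, list all ternary term operations satisfying \eqref{u1}, and
test \eqref{u2} on those same quotients. The existence of a cube term is
decidable by a theorem of Kazda and Zhuk \cite{KZ}.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

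In a finitely generated variety, the amount of symmetry is either
quasi-polynomial or at least $2^{n^\varepsilon}$. For automorphisms and
classes of isomorphic tuples the dividing line is expansiveness. For
subisomorphisms it is expansiveness together with a cube term.

Three questions remain. First, Proposition \ref{prop:exp} shows that
$\limsup_n\log\log\aut(n)/\log\log n$ takes arbitrarily large finite values,
and we do not know which values occur. Second, the example with intermediate
growth is not locally finite, so the gaps might extend to locally finite
varieties. Third, our lower bounds count symmetries and do not establish
computational hardness. A nonempty definable relation must contain a whole
$\approx$-class, so large classes can also force large inputs. It would be
interesting to know how this affects the complexity of $\mathrm{QfDefAlg}$
over varieties that are not expansive.

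\end{document}
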